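# Quantization-Based Optimization: A Transfer Theorem from Metropolis and an Approximation Scheme for the Random Euclidean TSP

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantization-based optimization rounds the objective to a grid and accepts a move whenever the rounded value does not increase. We prove that this rule can replace the thermal noise of simulated annealing, with no hypothesis on the quantization error. Consider any bounded-degree constraint problem on which the Metropolis chain has no traps of exponentially small measure. The search with a large fixed mesh $q$ then follows the Gibbs distribution at temperature $q/\log t$, up to an arbitrarily small relative entropy per variable. We derive two approximation schemes, each using $O(n)$ proposals. The first covers all bounded-degree constraint problems on minor-free graphs. The second is a 2-opt search that compares only rounded tour lengths and finds a $(1+\varepsilon)$-optimal tour through $n$ random cities.

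## 1 Introduction

Simulated annealing (SA) escapes local minima by accepting worse states at random, and its convergence rests on a prescribed logarithmic cooling schedule [1, 2]. Seok and Cho [3, 4] proposed to quantize the objective instead and to accept ties. They reported good results for 2-opt search on the random traveling salesman problem (TSP). Their analysis assumes that the quantization error is white noise and passes to a Langevin equation. That error is a deterministic function of the state, so the behavior of the actual search remained open.

Basseur, Goëffon and Traverson [5] had tested a similar discretization experimentally. Related rules are Creutz's demon [6], Dueck's great deluge [7] and annealing under an energy ceiling [8]. Among rigorous results, Skachkov and Dorn [9] recently proved that Metropolis is an approximation scheme on minor-free graphs. The Euclidean TSP has approximation schemes based on dissection [10, 11], whereas plain 2-opt on random cities has a constant-factor guarantee [12]. We know of no earlier approximation scheme for these problems based on quantized search.

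In this study, we prove a transfer theorem from the Metropolis chain to the quantized search. It applies to interacting systems, needs no product structure, and allows phase transitions. We verify its hypotheses for constraint problems on minor-free graphs and for the problem tested in [3]: random cities, 2-opt moves and a nearest-neighbor start.

Several tools are borrowed. We follow an $L^2$ norm along the schedule as Holley and Stroock do [13], and we truncate as in the spectral profile method [14]. We also use the IMS localization idea from Schrödinger operators, Chatterjee's concentration argument [15], and patching in the style of Karp [10]. Extracting local optimality from a small Dirichlet form is in the spirit of [16]. The main new step is Lemma 3, which converts Metropolis expansion into an escape rate from a quantization cell.

## 2 Preliminaries

### 2.1 Definitions of quantization and landscapes

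**Definition 1.** For a mesh $q>0$, written $Q_p^{-1}$ in [3], let $f^Q=q\lfloor f/q+1/2\rfloor$. The *ceiling* of a state $x$ is $\theta(x)=f^Q(x)+q/2$, so that $\theta(x)-q\le f(x)<\theta(x)$. The states with a given ceiling form a *cell*.

**Definition 2.** A *landscape* of size $n$ and constant $M\ge1$ is a finite graph on a set $\Omega$ together with an objective $f:\Omega\to[0,\infty)$. Its edges are called *moves*. Each state has at most $Mn$ moves, and each move changes $f$ by at most $M$.

Let $\pi_\beta=e^{-\beta f}/Z(\beta)$ be the Gibbs distribution. For $g:\Omega\to[0,\infty)$ put
$$
D_\beta(g)=\sum_{xy:\ f(x)\le f(y)}\Big(g(y)-e^{-\beta(f(y)-f(x))/2}g(x)\Big)^2,
$$
counting each move once. This is the Dirichlet form, evaluated at $g/\sqrt{\pi_\beta}$, of the Metropolis chain that proposes each move at rate one.

**Definition 3.** A set $A$ is *$(\beta,\lambda)$-expanding* if $D_\beta(g)\ge\lambda n\|g\|^2$ for all $g\ge0$ supported on $A$. Here $\|g\|^2=\sum_xg(x)^2$.

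Small sets expand whenever Metropolis equilibrates, even in a very weak sense. Write $\chi(p\,|\,\pi)=\sum_xp(x)^2/\pi(x)$.

**Lemma 1.** *Suppose that from every initial state, the law $p_\tau$ of the Metropolis chain at time $\tau$ satisfies $\chi(p_\tau|\pi_\beta)\le e^{\delta n/4}$. Then every set $A$ with $\pi_\beta(A)\le e^{-\delta n/2}$ is $(\beta,\delta/(8\tau))$-expanding.*

**Definition 4.** Given symmetric weights $\omega(x,y)\in[0,M]$ on the moves, the net downhill flow at $x$ is
$$
J_\beta(x)=\sum_{y:\,f(y)<f(x)}\omega(x,y)-\sum_{y:\,f(y)>f(x)}\omega(x,y)e^{-\beta(f(y)-f(x))}.
$$
The state $x$ is *$(B,\rho)$-warm* if $J_B(x)\ge\rho n$.

### 2.2 Primitive algorithm

> **Algorithm 1: Local search with a fixed quantization mesh**
>
> **Input:** a landscape, an initial state $x$, a mesh $q$.
>
> **Repeat:** propose a random neighbor $y$ of $x$. If $f^Q(y)\le f^Q(x)$, set $x\leftarrow y$.

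Each move is proposed at rate one, and $X_t$ denotes the state at time $t$. A unit of time thus costs $O(n)$ proposals.

The acceptance rule is that of [3]. We hold the mesh fixed, whereas the primitive algorithm of [3] halves it at every acceptance. On integer objectives of size $O(n)$, that halving gives ordinary descent after $O(\log n)$ acceptances.

Let $\beta_0\le\beta_1\le B$. We use two assumptions, which are verified for the problems of Section 4.

**Assumption 1.** For some weights $\omega$, there is a set $W$ of $(B,\rho)$-warm states with $\pi_\beta(W^c)\le e^{-\rho n}$ for all $\beta\in[\beta_0,\beta_1]$.

**Assumption 2.** The search never leaves a set $\Omega_0$ on which $f\le Kn$. For each $\beta\in[0,B]$, every $A\subseteq W\cap\Omega_0$ with $\pi_\beta(A)\le e^{-\delta n/2}$ is $(\beta,\lambda)$-expanding.

Assumption 1 follows from locality and nondegeneracy of the moves.

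**Lemma 2.** *Let $\omega$ be the indicator of a family of moves, called thermal, and let $0<\alpha\le1$. Suppose that for all $\beta\in[\beta_0,\beta_1]$:*

1. *each state has at most $n/\alpha$ thermal moves;*
2. *each thermal move $xy$ has $\alpha\le|f(x)-f(y)|\le1/\alpha$ and $|J_\beta(x)-J_\beta(y)|\le1/\alpha$;*
3. *the states with fewer than $\alpha n$ thermal moves have $\pi_\beta$-measure at most $e^{-\alpha n}$.*

*Then for every $B>\beta_1$ and large $n$, Assumption 1 holds with $\rho>0$ depending only on $\alpha,\beta_1,B$.*

## 3 Analysis of the algorithm

### 3.1 Fundamental dynamics of the algorithm

We first describe the mechanism informally. The gap $\theta(X_t)-f(X_t)$ is a store of energy, as in [6]. Downhill moves fill it and uphill moves draw on it. When the gap exceeds $q$, the ceiling drops and $q$ units are lost for good. At inverse temperature $\beta$ this should happen at rate about $ne^{-\beta q}$, which suggests $\beta\approx(\log t)/q$.

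The difficulty is that the search is irreversible and can freeze just below a ceiling. Moreover, a pointwise comparison with Metropolis loses a factor $e^{\beta q}$, which is the size of the effect itself. The next lemma avoids this loss. Let
$$
\mathcal E_\theta(g)=\sum_{xy:\ f(x),f(y)<\theta}(g(x)-g(y))^2
$$
be the Dirichlet form of the walk below the ceiling $\theta$.

**Lemma 3.** *Given $M,B,\rho,\lambda$, there are $c,S_0>0$ with the following property. Let $q>0$, $b\in[0,B]$ and $A\subseteq\{\theta-q\le f<\theta\}$. Suppose that $A$ is $(b,\lambda)$-expanding. Suppose also that $A\cap\{f\ge\theta-S_0\}$ consists of $(B,\rho)$-warm states and is $(\beta,\lambda)$-expanding for all $\beta\in[b,B]$. Then every $g\ge0$ supported on $A$ satisfies*
$$
\mathcal E_\theta(g)\ge c\,n\,e^{-bq}\|g\|^2 .
$$

The constant $c$ does not depend on $q$. We take $b$ slightly below the current $\beta$, so that small sets empty much faster than the ceiling falls.

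### 3.2 Convergence along the Gibbs distributions

**Theorem 4 (transfer theorem).** *Fix $M,K,B,\rho,\lambda$, and fix $0<\delta\le\rho/4$ and $0<\eta\le\delta/(8K)$. There is $q_0$, depending only on these constants, such that the following holds for $q\ge q_0$ and $n$ large in terms of $q$ and the constants.*

*Let Assumptions 1 and 2 hold with $\beta_0\ge\eta$, and let $\chi(\operatorname{law}X_0\,|\,\pi_{\beta_0})\le e^{\delta n}$. Put*
$$
\beta(t)=\frac1q\log\big(e^{\beta_0q}+q^2t\big).
$$
*Then for all $t$ with $\beta(t)\le\beta_1$ and all $A\subseteq\Omega$,*
$$
\mathbb P(X_t\in A)\le e^{\delta n}\sqrt{\pi_{\beta(t)}(A)}+e^{-\rho n/5}.\tag{1}
$$

The search therefore inherits every sufficiently strong large-deviation bound of the Gibbs distribution. The logarithmic schedule is a conclusion of the theorem, since the algorithm contains no temperature.

## 4 Results for NP-hard problems

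### 4.1 Constraint problems

A *$d$-bounded instance* has $n$ variables, each with at most $d$ values. Its objective is a sum of terms with values in $[0,d]$. Each term involves between $1$ and $d$ variables, and each variable occurs in at most $d$ terms. We require that each variable can change $f$ by at least $1/d$ in some assignment. For integer costs this only excludes dummy variables. A move changes one variable, and $X_0$ is uniformly random.

A class of such instances is *trap-free up to $B$* if for each $\delta>0$ there is $\lambda>0$ with the following property: for large $n$ and all $\beta\in[0,B]$, every set of $\pi_\beta$-measure at most $e^{-\delta n}$ is $(\beta,\lambda)$-expanding. Lemma 1 gives a sufficient condition. A log-Sobolev inequality with a constant uniform in $n$ and $\beta\le B$ gives another. The interaction graph is otherwise arbitrary.

**Theorem 5.** *Let a class of $d$-bounded instances be trap-free up to $B$, and let $0<b<B$. At time $t=e^{bq}$,*
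$$
\lim_{q\to\infty}\ \limsup_{n\to\infty}\ \sup_{\text{instances of size }n}\ \frac1n\,\mathrm{KL}(\operatorname{law}X_t\,\|\,\pi_b)=0 .
$$

A class is *hyperfinite* if for each $\gamma>0$, deleting at most $\gamma n$ variables splits every interaction graph into components of size at most $L(\gamma)$. Examples are subgraphs of $\mathbf Z^k$, planar graphs, and graphs excluding a fixed minor [17].

**Theorem 6.** *Every hyperfinite class of $d$-bounded instances is trap-free up to every $B$. For each $\varepsilon>0$ there are $b$ and $q_0$ such that, for every fixed $q\ge q_0$ and every instance, with probability $1-e^{-\Omega(n)}$,*
$$
f(X_t)\le\min f+\varepsilon n\qquad\text{for all }t\ge e^{bq}.
$$

This includes maximum independent set, in penalty form, on planar graphs of bounded degree. It also includes $\pm J$ spin glasses in every dimension.

### 4.2 Traveling salesman problem

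Place $n$ independent uniform cities in $[0,\sqrt n]^2$. Let $f$ be the tour length and $f_*$ its minimum. An *$R$-move* is a 2-opt move whose two removed and two added edges all have length at most $R$. Such moves are proposed uniformly by drawing a pair of cities at distance at most $R$, together with one of the two ways to make them adjacent, and discarding the result if it is not an $R$-move.

As in [3], we start from the nearest-neighbor tour with a mesh comparable to its length. We then refine the mesh once.

**Theorem 7.** *There is an absolute constant $K_0$ with the following property. For each $\varepsilon>0$ and each sufficiently large $R$, there are $t_0,b,q_0$ such that the following holds for every fixed $q\ge q_0$.*

*Run Algorithm 1 with $R$-moves from the nearest-neighbor tour. Use the mesh $2K_0n$ until time $t_0$ and the mesh $q$ afterwards. With probability tending to one as $n\to\infty$, the tour has length at most $(1+\varepsilon)f_*$ at all times after $t_0+e^{bq}$. In particular, $O(n)$ proposals suffice.*

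## 5 Conclusion

A fixed quantizer produces the Gibbs distribution and logarithmic cooling by itself, provided that the landscape has enough local moves and no small Metropolis traps. This yields approximation schemes for constraint problems on hyperfinite graphs and for the random Euclidean TSP.

The guarantees concern near-optimality, and their constants are very large. They do not show that quantization is faster than SA. Practical bounds on the mesh, and 2-opt proposals without the cutoff $R$, remain open.

---

# Appendix

## A Notations

- $H$ is Shannon entropy, and $\mathrm{KL}$ is relative entropy.
- $U(\beta)=\mathbb E_{\pi_\beta}f=-(\log Z)'(\beta)$. It is nonnegative and nonincreasing.
- $z_+=\max(z,0)$.
- $|e|$ is the length of an edge $e$ between cities, and $\operatorname{len}(Y)$ is the total length of an edge set $Y$.
- "Whp" means with probability tending to one as $n\to\infty$.

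## B Auxiliary lemma

We use the following standard facts.

**Lemma (auxiliary).**

(a) *For a random element $Y$ of a finite set and a function $V$,*
$$H(Y)-\mathbb EV(Y)=\log\sum e^{-V}-\mathrm{KL}(\operatorname{law}Y\|\nu),\qquad \nu\propto e^{-V}.$$

(b) *If $\mu$ is supported on $A$, then $\mathrm{KL}(\mu\|\pi)\ge-\log\pi(A)$.*

(c) *On a connected landscape with at most $\Lambda$ states and for $0\le\beta\le B$, every probability $\mu$ satisfies $\mathrm{KL}(\mu\|\pi_\beta)\le C(\Lambda,M,B)\,D_\beta(\sqrt\mu)$. The same constant works for Cartesian products of such landscapes, with the objectives added.*

Part (c) is the log-Sobolev inequality for a finite chain and its tensorization [18].

## C Proofs of the lemmas in Section 2

### C.1 Proof of Lemma 1

Let $\Lambda$ be the least eigenvalue of minus the Metropolis generator killed outside $A$. It equals the minimum of $D_\beta(g)/\|g\|^2$ over $g$ supported on $A$, and it has a nonnegative eigenfunction. Started at a maximum of this eigenfunction, the chain stays in $A$ until time $\tau$ with probability at least $e^{-\Lambda\tau}$. By Cauchy–Schwarz,
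$$e^{-2\Lambda\tau}\le p_\tau(A)^2\le e^{\delta n/4}\pi_\beta(A)\le e^{-\delta n/4}.\qquad∎$$

### C.2 Proof of Lemma 2

The first step follows [15]. Write $J=J_\beta$. For any function $F$,
$$
\mathbb E_{\pi_\beta}[JF]=\sum_{\text{thermal }xy:\ f(x)<f(y)}\pi_\beta(y)\,(F(y)-F(x)).
$$
Take $F=e^{-zJ}$ with $z\ge0$. Then $|F(y)-F(x)|\le\frac z{2\alpha}(F(x)+F(y))$, and $\pi_\beta(y)\le\pi_\beta(x)$. Hence
$$|\mathbb E[Je^{-zJ}]|\le\frac{zn}{2\alpha^2}\,\mathbb Ee^{-zJ}.$$
Integration gives $\mathbb Ee^{-zJ}\le e^{z^2n/(4\alpha^2)}$. Thus $\pi_\beta(J\le-un)\le e^{-\alpha^2u^2n}$ for $u>0$.

Let $\kappa\in(0,1)$ be the minimum of $e^{-\beta_1\Delta}-e^{-B\Delta}$ over $\Delta\in[\alpha,1/\alpha]$. Consider a state with at least $\alpha n$ thermal moves, of which $k$ go uphill. At most $J_\beta+k$ go downhill, so $k\ge(\alpha n-J_\beta)/2$. Therefore
$$
J_B\ge J_\beta+\kappa k\ge(1-\kappa/2)J_\beta+\kappa\alpha n/2 .
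$$
If $J_\beta\ge-\kappa\alpha n/4$, then $J_B\ge\kappa\alpha n/4$. The tail bound and condition 3 now give Assumption 1, with $W=\{J_B\ge\rho n\}$ and $\rho$ small. ∎

## D Proofs of the lemma and theorem in Section 3

### D.1 Proof of Lemma 3

Normalize $\|g\|=1$. Write $\mathcal E=\mathcal E_\theta(g)$ and $s_x=\theta-f(x)$. Choose $\ell\ge M$ with $54M^3/\ell^2\le\lambda/2$, and set
$$
r_0=2\ell+\frac{\log6}{B},\qquad k=\Big\lceil\frac{12M^2e^{2\ell B}}{\rho}\Big\rceil,\qquad S=r_0+kM,\qquad S_0=S+B\ell^2+\ell .
$$
Define $\varphi(0)=0$ and $\varphi'(s)=\max\{b,\ B-(s-S)_+/\ell^2\}$. Then $\varphi$ is nondecreasing, $\varphi(s)=Bs$ for $s\le S$, and $\varphi(q)\le bq+BS_0$.

We bound the norm of $\psi(x)=e^{\varphi(s_x)/2}g(x)$ from above and from below.

**Step 1: expansion gives an upper bound.** Let $\xi_j(s)=\cos(\frac\pi2(s/\ell-j))$ for $|s/\ell-j|<1$, and $\xi_j(s)=0$ otherwise. Then $\sum_j\xi_j^2=1$. For $j\ge2$ put
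$$\psi_j(x)=\xi_j(s_x)\psi(x),\qquad b_j=\varphi'(j\ell).$$
Either $b_j=b$, or $\psi_j$ is supported on $A\cap\{s\le S_0\}$. In both cases $D_{b_j}(\psi_j)\ge\lambda n\|\psi_j\|^2$. Since $\sum_{j\ge2}\xi_j^2=1$ for $s\ge2\ell$,
$$
\sum_{j\ge2}D_{b_j}(\psi_j)\ge\lambda n\big(\|\psi\|^2-e^{2\ell B}\big).\tag{2}
$$

Each $\psi_j$ is supported where $s>\ell\ge M$. Hence only moves below the ceiling contribute to (2). For such a move with $\Delta=f(y)-f(x)\ge0$,
$$
\psi_j(y)-e^{-b_j\Delta/2}\psi_j(x)=\xi_j(s_y)e^{\varphi(s_y)/2}(g(y)-g(x))+\psi(x)\,\epsilon_j,
$$
where
$$\epsilon_j=\xi_j(s_y)e^{(\varphi(s_y)-\varphi(s_x))/2}-\xi_j(s_x)e^{-b_j\Delta/2}.$$

At most three indices $j$ have $\epsilon_j\ne0$. For these, $s_x$ and $s_y$ lie within $2\ell$ of $j\ell$, so $|\varphi(s_x)-\varphi(s_y)-b_j\Delta|\le2M/\ell$. Also $|\xi_j(s_x)-\xi_j(s_y)|\le\pi M/(2\ell)$. Both exponents in $\epsilon_j$ are nonpositive, so $|\epsilon_j|\le3M/\ell$.

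If $g(x)\ne g(y)$, then $s_y\le q$. Squaring and summing therefore bounds the left side of (2) by
$$2e^{\varphi(q)}\mathcal E+54M^3\ell^{-2}n\|\psi\|^2.$$
By the choice of $\ell$,
$$
\|\psi\|^2\le2e^{2\ell B}+\frac{4e^{\varphi(q)}\mathcal E}{\lambda n}.\tag{3}
$$

**Step 2: warmth gives a lower bound.** We may assume
$$Me^{BS}\sqrt{2M\mathcal E/n}\le\rho/4,$$
since otherwise $\mathcal E\ge cn$ already. We claim that $\|\psi\|^2\ge3e^{2\ell B}$.

If $g^2$ has mass at least $1/2$ on $\{s>r_0\}$, then $\|\psi\|^2\ge e^{Br_0}/2=3e^{2\ell B}$. Otherwise the function
$$T(r)=\sum_{x:\ 0<s_x\le r}e^{Bs_x}g(x)^2$$
is at least $1/2$ for $r\ge r_0$.

Fix $r\in[r_0,S]$. Multiply $\rho n\le J_B(x)$ by $e^{Bs_x}g(x)^2$ and sum over the region $0<s_x\le r$. There are three kinds of contributing moves.

- A move inside the region, with upper end $y$ and lower end $x$, contributes $\omega(x,y)e^{Bs_y}(g(y)^2-g(x)^2)$. By Cauchy–Schwarz, these moves give at most $Me^{BS}\sqrt{2Mn\mathcal E}\le\rho n/4$.
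- A move that leaves the region through the ceiling contributes at most zero.
- A move that leaves the region downward starts where $r-M<s\le r$. These moves give at most $M^2n(T(r)-T(r-M))$.

The left side is $\rho nT(r)\ge\rho n/2$, so $T(r)-T(r-M)\ge\rho/(4M^2)$. Consequently
$$\|\psi\|^2\ge T(S)\ge\frac{k\rho}{4M^2}\ge3e^{2\ell B}.$$

The claim and (3) give $\mathcal E\ge\frac\lambda4ne^{-\varphi(q)}\ge\frac\lambda4e^{-BS_0}\,ne^{-bq}$. ∎

### D.2 Proof of Theorem 4

Kill the search when it first lies outside $W$, and let $p_t$ be its sub-probability law. Define
$$
m_\beta(x)=\frac{e^{-\beta\theta(x)}}{Z(\beta)},\qquad g=\frac{p_t}{\sqrt{m_{\beta(t)}}},\qquad N(t)=\|g\|^2 .
$$
The weight $m_\beta$ is constant on cells. It satisfies $e^{-Bq}\pi_\beta\le m_\beta\le\pi_\beta$ and $\partial_\beta\log m_\beta=U(\beta)-\theta$.

Let $g_\theta$ be the restriction of $g$ to the cell with ceiling $\theta$, and let $N_\theta=\|g_\theta\|^2$. Only cells with $\theta\le Kn+q\le2Kn$ are occupied. We write $\beta=\beta(t)$ and $m=m_\beta$, and note that $\dot\beta=qe^{-\beta q}$.

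**Step 1: the derivative of $N$.** Expand $2\sum_xp_t\dot p_t/m$ over the moves. A move within a cell contributes $-2(g(x)-g(y))^2$. A move from $x$ to a state $y$ in a lower cell contributes
$$
-2g(x)^2+2g(x)g(y)\sqrt{m(x)/m(y)}\le-g(x)^2+e^{-\beta q}g(y)^2 .
$$
These formulas account for the killing, because $g=0$ outside $W$. Adding the derivative of the weight gives
$$
\dot N\le\sum_\theta\Big[-\mathcal E_\theta(g_\theta)+e^{-\beta q}\big(Mn+q(\theta-U(\beta))\big)N_\theta\Big].\tag{4}
$$

Put $\gamma=\delta/(4B)$ and $\Gamma=ce^{\eta q}$, with $c$ from Lemma 3. Choose $q_0\ge1$ so that all $q\ge q_0$ satisfy
$$q\gamma\ge2M,\qquad\Gamma\ge2M+2Kq.$$

**Step 2: low cells.** If $\theta<U(\beta)-\gamma n$, the bracket in (4) is at most $-Mne^{-\beta q}N_\theta$.

**Step 3: the other cells.** Let $\theta\ge U(\beta)-\gamma n$. Put $\tau=e^{\delta n}\sqrt m$, with $m$ evaluated on this cell, and $h=(g_\theta-\tau)_+$. The support $A$ of $h$ lies in $W\cap\Omega_0$. On $A$ we have $p_t>e^{\delta n}m$, so $m(A)\le e^{-\delta n}$.

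For $\beta'\in[\beta-\eta,B]$,
$$
\log\frac{m_{\beta'}}{m_\beta}=\int_\beta^{\beta'}(U(z)-\theta)\,dz\le\frac{\delta n}4 .
$$
Indeed, for $\beta'\ge\beta$ the integral is at most $B\gamma n$, since $U$ is nonincreasing. For $\beta'<\beta$ it is at most $2K\eta n$, since $U\ge0$. Thus $\pi_{\beta'}(A)\le e^{Bq-3\delta n/4}\le e^{-\delta n/2}$ for large $n$.

By Assumption 2, Lemma 3 applies with $b=\beta-\eta\ge0$. Truncation does not increase $\mathcal E_\theta$, and $h^2\ge g_\theta^2-2\tau g_\theta$. Writing $P_\theta$ for the $p_t$-mass of the cell, we obtain
$$
\mathcal E_\theta(g_\theta)\ge\mathcal E_\theta(h)\ge\Gamma ne^{-\beta q}\big(N_\theta-2e^{\delta n}P_\theta\big).
$$
The bracket in (4) is therefore at most $ne^{-\beta q}(-MN_\theta+2\Gamma e^{\delta n}P_\theta)$.

**Step 4: conclusion.** Summing over cells gives
$$\dot N\le ne^{-\beta q}(-MN+2\Gamma e^{\delta n}).$$
Since $N(0)\le e^{Bq+\delta n}$, we have $N(t)\le\max\{e^{Bq},2\Gamma/M\}e^{\delta n}\le e^{2\delta n}$ for large $n$. By Cauchy–Schwarz, every set $A$ satisfies
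$$
p_t(A)\le e^{\delta n}\sqrt{\pi_{\beta(t)}(A)}.\tag{5}
$$

It remains to bound the killed mass. Initially it is at most $e^{(\delta-\rho)n/2}$. The states adjacent to $W^c$ have $\pi_\beta$-measure at most $Mne^{BM-\rho n}$. By (5), mass is killed at rate at most
$$Mn\,(Mne^{BM})^{1/2}e^{\delta n-\rho n/2}.$$
Since $t\le e^{Bq}$ and $\delta\le\rho/4$, the total is at most $e^{-\rho n/5}$ for large $n$. This proves (1). ∎

## E Proofs of the theorems in Section 4

### E.1 Proof of Theorem 5

Take $M=K=d^2$ and $\Omega_0=\Omega$, and fix $\beta_1\in(b,B)$. Call a move thermal if it changes $f$ by at least $1/d$. Any move alters the increments of boundedly many other moves, so conditions 1 and 2 of Lemma 2 hold.

For condition 3, choose a linear number of variables with disjoint closed neighborhoods. Each of these neighborhoods has an assignment at which its variable has a thermal move. Given all other variables, this assignment has conditional probability at least a constant depending on $d$ and $B$. The number of thermal moves thus dominates a binomial variable with linear mean. Lemma 2 gives Assumption 1 on $[0,\beta_1]$, with $\rho$ depending only on $d,\beta_1,B$.

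Let $\delta\le\min\{\rho/4,bK/2\}$, $\beta_0=\delta/K$ and $\eta=\delta/(8K)$. The uniform start has $\chi\le e^{\beta_0Kn}=e^{\delta n}$, and trap-freeness gives Assumption 2. Also $\beta(e^{bq})\to b$ from above as $q\to\infty$. Hence (1) holds at $t=e^{bq}$ for large $q$ and then large $n$.

The set where the law of $X_t$ exceeds $e^{3\delta n}\pi_{\beta(t)}$ has $\pi_{\beta(t)}$-measure at most $e^{-3\delta n}$. By (1), its probability is exponentially small. Since $-\log\pi_{\beta(t)}=O(n)$, we get $\mathrm{KL}(\operatorname{law}X_t\|\pi_{\beta(t)})\le4\delta n$. Finally,
$$|\log\pi_{\beta(t)}-\log\pi_b|\le|\beta(t)-b|Kn,$$
and $\delta$ can be arbitrarily small. ∎

### E.2 Proof of Theorem 6

Fix $B$ and $\delta$. Choose $\gamma$ with $\gamma(\log d+Bd^2)\le\delta/2$, and delete at most $\gamma n$ variables as in the definition of hyperfiniteness. Each value of a variable has conditional probability at least $e^{-Bd^2}/d$. Hence each assignment $\sigma$ of the deleted variables has $\pi_\beta(\sigma)\ge e^{-\delta n/2}$.

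Let $\pi_\beta(A)\le e^{-\delta n}$. Then $\pi_\beta(A\mid\sigma)\le e^{-\delta n/2}$ for every $\sigma$. Given $\sigma$, the landscape is a product of connected landscapes of bounded size.

Let $g$ be supported on $A$, and let $g_\sigma$ be its restriction to the states extending $\sigma$. By parts (b) and (c) of the auxiliary lemma, the moves among these states contribute at least $\frac{\delta n}{2C}\|g_\sigma\|^2$ to $D_\beta(g)$. Summing over $\sigma$ proves trap-freeness.

Now take $b=2(1+\log d)/\varepsilon$. For $\beta\ge b$,
$$\pi_\beta(f>\min f+\varepsilon n/2)\le d^ne^{-\beta\varepsilon n/2}\le e^{-n}.$$
Apply (1) as in Section E.1, with $\delta\le1/4$. It gives $f(X_t)\le\min f+\varepsilon n/2$ at $t=e^{bq}$ with probability $1-e^{-\Omega(n)}$. The ceiling never rises, so afterwards $f$ increases by at most $q\le\varepsilon n/2$. ∎

### E.3 Proof of Theorem 7

Let $\Omega$ be the set of all tours. Fix an orientation of each tour and write $u^+$ for the successor of $u$. A 2-opt move replaces nonadjacent edges $uu^+,vv^+$ by $uv,u^+v^+$. We often use the fact that, from a given tour, a given pair of cities is a new edge of at most two moves.

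The constants $C$ below never depend on $R$, or on the box size $L$ introduced later. They are absolute unless stated otherwise.

#### E.3.1 Facts about the cities

**(P1)** Whp, for all $r\ge1$ at most $Cnr^2$ pairs are within distance $r$. The count has mean $O(nr^2)$ and variance $O(nr^4)$, so Chebyshev's inequality applies at each of the $O(\log n)$ dyadic scales.

The $R$-moves therefore form a landscape with $M=CR^2$. For $0<s\le1$, summing over all pairs gives
$$
\log Z(s)\le\log\prod_e(1+e^{-s|e|})\le\sum_ee^{-s|e|}\le Cn/s^2 .\tag{6}
$$

**(P2)** Suppose that a property of a city depends only on the cities within a fixed distance, and that it has probability at most a fixed $p>0$. Then whp at most $2pn$ cities have it. Indeed, resampling one city changes the count by an amount with bounded second moment, so the Efron–Stein inequality gives variance $O(n)$.

We use (P2) for finitely many properties. For example, whp half of the cities have no other city within distance $1/4$, so $f_*\ge n/8$.

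**(P3)** In the nearest-neighbor tour $x_0$, consider the edges longer than $r$, other than the closing edge. Their starting cities are more than $r$ apart. Hence $x_0$ has at most $Cn/r^2$ edges longer than $r$. It follows that $f(x_0)\le Cn$, and that the edges longer than $R$ have total length at most $Cn/R$.

For $0<s\le1$, $\beta\ge2s$ and $z\ge0$, the bound $Z(\beta)\ge e^{-\beta f_*}$ and (6) give
$$
\pi_\beta(f\ge f_*+z)\le Z(s)\,e^{sf_*-(\beta-s)z}\le\exp(Cn/s^2-\beta z/2).\tag{7}
$$

Put $K=K_0+1$, with $K_0$ chosen next. Let $\Omega_0$ be the set of tours of length at most $Kn$ that have the same edges longer than $R$ as $x_0$. For large $n$, the search stays in $\Omega_0$ during both stages.

#### E.3.2 Long tours are warm

Give a move with increment $\Delta$ the weight $|\Delta|$ if $|\Delta|$ is at least half the length of the longest of its four edges. Give all other moves weight zero. An uphill move with new edge $e$ subtracts at most $e^{-|e|/4}$ from $J_1$. By (6), the uphill moves subtract at most $Cn$ in total.

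For the downhill moves we use a pigeonhole argument as in [12]. For dyadic $1\le r\le R$, let $N_r$ count the tour edges of length in $[r,2r)$ and at most $R$. Classify these edges by the grid squares of side $r/10$ that contain their tail and their head. There are at most $Cn/r^2$ classes.

Two edges in one class give a downhill $R$-move of weight at least $r$. There are at least $(N_r-Cn/r^2)/2$ such moves. Summing over $r$ and using (P3) gives
$$J_1\ge f/4-Cn\quad\text{on }\Omega_0,$$
with $C$ independent of $K_0$. We fix $K_0$ so large that $f(x_0)<K_0n$ and
$$
\text{every }x\in\Omega_0\text{ with }f(x)\ge(K_0-1)n\text{ is }(1,1)\text{-warm.}\tag{8}
$$

#### E.3.3 Small sets of tours expand

**Lemma 8.** *There is an absolute $\beta_*\in(0,1]$ with the following property. For all $B\ge1$, $\delta>0$ and all sufficiently large $R$, there is $\lambda>0$ such that whp:*

(a) *$\Omega_0$ is $(\beta,\lambda)$-expanding for $0\le\beta\le\beta_*$;*

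(b) *for $\beta_*\le\beta\le B$, every $A\subseteq\Omega_0$ with $\pi_\beta(A)\le e^{-\delta n/4}$ is $(\beta,\lambda)$-expanding.*

*Proof.* Let $\mu$ be a probability on $\Omega_0$ with $D_\beta(\sqrt\mu)\le\lambda n$, where $\beta\in[0,B]$. By the auxiliary lemma (b), it suffices to show for small $\lambda$ that $\beta>\beta_*$ and $\mathrm{KL}(\mu\|\pi_\beta)<\delta n/4$.

By Cauchy–Schwarz, the sum of $|\mu(y)-e^{-\beta(f(y)-f(x))}\mu(x)|$ over moves with $f(x)\le f(y)$ is at most $n\sqrt{2M\lambda}$. Hence every set $F$ of directed moves satisfies
$$
\sum_{(x,y)\in F}\mu(x)\le\sum_{(x,y)\in F}e^{\beta(f(y)-f(x))}\mu(y)+\zeta n,\qquad\zeta=e^{BM}\sqrt{2M\lambda}.\tag{9}
$$
We choose $\lambda$ after $R$, so we may assume $\zeta\le R^{-2}$.

**Step 1: high temperature.** Let $w\ge8K$ be a large constant, and let $R\ge w$. Let $F$ consist of the moves that remove two edges of length at most $2K$ and add two edges of length at most $w$.

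A tour in $\Omega_0$ has at least $n/2$ edges of length at most $2K$. Group them by the grid square of side $w/4$ containing the tail. Two nonadjacent edges in one group give a move in $F$. By convexity, the tour starts at least $w^2n/C$ moves of $F$.

By (P1), each tour ends at most $Cn$ moves of $F$. So (9) gives $w^2\le Ce^{2\beta w}$. We fix $w$ large enough that this fails for all $\beta\le\beta_*:=1/w$. This proves (a).

From now on $\beta\ge\beta_*$. Until the end of this lemma, $C$ may depend on $B$.

**Step 2: long edges.** We show that for large $r_0\le R$,
$$
\mathbb E_\mu\big[\text{total length of the edges of length}\ge r_0\big]\le Cn\,r_0^{-1/10}.\tag{10}
$$
Edges longer than $R$ are covered by (P3). Fix a scale $r=2^ir_0\le R$ and put $h=r^{1/10}$.

Call a city $u$ *regular* if the following holds. Every disc of radius $z\in[h,4r]$, centered in the square and within $2r$ of $u$, contains between $z^2/10$ and $10z^2$ cities. By Chernoff bounds over a unit net of centers and radii, a city is irregular with probability at most $r^{-2}$. By (P2), at most $2n/r^2$ cities are irregular.

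A *fork* of a tour is a pair of cities within distance $2h$ whose outgoing edges have lengths in $(20h,R]$ and make an angle of at most $30^\circ$.

Let $N$ count the edges $uu^+$ with $u$ regular, $r\le|uu^+|<2r$ and $|uu^+|\le R$. On the middle third of each such edge, center at least $r/(10h)$ disjoint discs of radius $h$. Each disc contains at least $h^2/10$ cities. By the pigeonhole principle on directions, all but at most 12 of these cities $v$ satisfy one of the following.

- $|vv^+|\le20h$. We call the move on $uu^+,vv^+$ a *split*.
- $|vv^+|>R$. There are at most $Cn/R^2$ such cities in the tour.
- $v$ belongs to a fork.

Any city is within $2r$ of at most $160r^2$ regular cities. Therefore
$$
\frac{rh}{200}\,N\le\#\text{splits}+160r^2\big(Cn/R^2+2\,\#\text{forks}\big).\tag{11}
$$

*Splits.* Both new edges of a split are shorter than $uu^+$, so a split is an $R$-move. Its increment is at most
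$$|uv|+|vu^+|-|uu^+|\le4h^2/r\le1.$$
To undo a split from a tour in $\Omega_0$, we choose the edge $uv$, which has length at least $r/4$. We then choose the former successor of $v$, which is within $20h$ of $v$. By regularity this leaves at most $Cnh^2/r$ possibilities. So (9) gives
$$\mathbb E_\mu\#\text{splits}\le Cnh^2/r+\zeta n.$$

*Forks.* Let the outgoing edges of a fork have lengths $a\ge a'>20h$. The move on these edges adds one edge of length at most $2h$. The other new edge has length at most
$$
2h+\sqrt{a^2+a'^2-\sqrt3\,aa'}\le2h+a-a'/3\le a .
$$
It is thus an $R$-move with increment at most $2h-a'\le-a'/2$. The reverse move has the edge of length $a'$ as a new edge. So (9) and (6) give
$$
\mathbb E_\mu\#\text{forks}\le2\sum_{|e|>20h}e^{-\beta_*|e|/2}+\zeta n\le Cne^{-\beta_*h}+\zeta n .
$$

Substituting these bounds into (11) gives $r\,\mathbb E_\mu N\le Cn/h$. The edges of this scale with irregular tails have total length at most $4n/r$. Summing over scales proves (10).

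**Step 3: boxes.** Let $L$ be large and $R\ge2L$. Lay down a grid of side $L$. A *box* is a grid square containing between $1$ and $10L^2$ cities. A city in a fuller square has an atypically crowded disc of radius $\sqrt2L$. By (P2), there are at most $2n/L$ such cities, wherever the grid is placed.

Call a tour edge *internal* if both ends lie in one box, and *external* otherwise. A randomly shifted grid cuts an edge $e$ with probability at most $2|e|/L$. Also $\mathbb Ef\le Cn$ under $\mu$, and under $\pi_\beta$ by (7). We fix a shift for which the expected number of external edges is at most $Cn/L$ under both measures.

Let $k_i\ge2$ be the number of ends of external edges in box $i$. There are at most $Cn/L^2$ boxes. By Cauchy–Schwarz, under both measures,
$$
\mathbb E\sum_i\big(L\sqrt{k_i}+k_i\log L\big)\le Cn/\sqrt L .\tag{12}
$$

We use the following *patching* fact. Any $j$ disjoint paths with all ends in one box can be joined into one path at cost at most $CL\sqrt j$. Indeed, while $j'\ge2$ paths remain, two of them have ends within $CL/\sqrt{j'}$, and we join those two.

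Let $z_i=\sum_Pe^{-\beta\operatorname{len}(P)}$, where $P$ runs over the Hamilton paths on the cities of box $i$.

**Step 4: an upper bound on $Z(\beta)$.** Let $X\sim\pi_\beta$. Its internal edges in box $i$ form $k_i/2$ paths, counting single cities as paths. Patch them into a Hamilton path $P_i$ of the box.

Let $Y$ be the symmetric difference of $X$ and $\bigcup_iP_i$. Then $\mathbb E\#Y\le Cn/L$ and $\mathbb E\operatorname{len}(Y)\le Cn$. By the auxiliary lemma (a) and (6),
$$
H(Y)\le\mathbb E\big[3(\log L)\,\#Y+\operatorname{len}(Y)/L\big]+L^{-3}\sum_ee^{-|e|/L}\le\frac{Cn\log L}{L}.
$$
The tour $X$ is determined by $Y$ and the $P_i$. Using (12),
$$
\begin{aligned}
\log Z(\beta)&=H(X)-\beta\,\mathbb Ef(X)\\
&\le\sum_i\big(H(P_i)-\beta\,\mathbb E\operatorname{len}(P_i)\big)+\frac{Cn}{\sqrt L}
\le\sum_i\log z_i+\frac{Cn}{\sqrt L}.
\end{aligned}\tag{13}
$$

**Step 5: comparison with $\mu$.** Let $x^{(i)}$ be the set of internal edges of a tour $x$ in box $i$. The *$i$-fiber* of $x$ consists of the tours $y$ with $y\setminus y^{(i)}=x\setminus x^{(i)}$. Put
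$$Z_i(x)=\sum_{y\text{ in the fiber}}e^{-\beta\operatorname{len}(y^{(i)})}.$$
We claim that the fiber is connected by $R$-moves and that
$$
\log Z_i(x)\ge\log z_i-C\big(L\sqrt{k_i}+k_i\log L\big).\tag{14}
$$

If $x^{(i)}$ is empty, the fiber is $\{x\}$. Then (14) follows from $z_i\le(10L^2)^{k_i}$.

Otherwise, deleting $x^{(i)}$ leaves paths with ends in the box. Some are single cities, which we call *free*, and between $1$ and $k_i/2$ are nontrivial. The fiber consists of all cyclic arrangements of these paths, with orientations. Reversals of consecutive runs connect all such arrangements. A reversal that changes the tour is a 2-opt move inside the box, hence an $R$-move. This proves connectivity.

For (14), patch the nontrivial paths into one. Given a Hamilton path $P$ of the box, shortcut it to the free cities. Close the two paths into a tour with at most two edges inside the box. This tour lies in the fiber, and its internal length in box $i$ is at most $\operatorname{len}(P)+CL\sqrt{k_i}$. At most $k_i$ cities were skipped, so each tour arises from at most $(10L^2)^{k_i}$ paths $P$. This proves (14).

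Now let $X\sim\mu$. The chain rule gives
$$H(X)\ge\sum_iH\big(X^{(i)}\mid X\setminus X^{(i)}\big).$$
Apply parts (a) and (c) of the auxiliary lemma on each fiber. Fibers have size bounded in terms of $L$, and each move lies inside at most one fiber. Thus
$$
H(X)-\beta\sum_i\mathbb E\operatorname{len}(X^{(i)})\ge\sum_i\mathbb E\log Z_i(X)-C'\lambda n,\tag{15}
$$
where $C'$ depends on $L,R,B$. Take $\lambda\le1/(C'\sqrt L)$.

By (10) with $r_0=\sqrt L$, the external edges of $X$ have expected total length at most $Cn/\sqrt L+CnL^{-1/20}$. Combining this with (12)–(15) yields
$$
\mathrm{KL}(\mu\|\pi_\beta)=\log Z(\beta)-H(X)+\beta\,\mathbb Ef(X)\le CnL^{-1/20}.
$$
This is less than $\delta n/4$ when $L$ is large in terms of $B$ and $\delta$. ∎

#### E.3.4 Gibbs tours are warm

Consider four consecutive cities $u_1,u_2,u_3,u_4$ of a tour. Swapping $u_2$ and $u_3$ is a 2-opt move with increment
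$$\Delta=|u_1u_3|+|u_2u_4|-|u_1u_2|-|u_3u_4|.$$
Call it thermal if the four cities have diameter at most $r_1$ and $|\Delta|\ge\alpha_1$. We take $R\ge r_1$.

Each tour has at most $n$ thermal moves. The flow $J_\beta$ is a sum of terms in $[-1,1]$, one for each window of four consecutive cities. A thermal move alters five windows, so it changes $J_\beta$ by at most 10.

By (7), $\pi_\beta(f>Cn)\le e^{-n}$ for $\beta\ge\beta_*$. If $f\le Cn$ and $r_1=12C$, at most $n/4$ windows have diameter above $r_1$.

The equation $\Delta=0$ defines a null set of positions. Hence the probability that a given city is the second member of some quadruple with diameter at most $r_1$ and $|\Delta|<\alpha_1$ tends to zero with $\alpha_1$, uniformly in $n$. By (P2), for small $\alpha_1$ every tour has at most $n/4$ such windows.

Tours with $f\le Cn$ therefore have at least $n/2$ thermal moves. Lemma 2 applies on every interval $[\beta_*,\beta_1]$ with an absolute $\alpha$. In particular, its constant $\rho$ does not depend on $R$.

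#### E.3.5 Completion of the proof

We choose the constants in the following order.

1. By (7), choose $b\ge1$ such that $\pi_\beta(f\ge f_*+\varepsilon n/16)\le e^{-n}$ for all $\beta\ge b$.
2. Set $\beta_1=b+1$ and $B=b+2$. Take $\rho$ from Section E.3.4, and put $\delta=\min(\rho,1)/4$.
3. Take any sufficiently large $R$, and then $\lambda$ from Lemma 8.

Fix a set of cities for which all the whp statements above hold.

**The coarse stage.** Put $\theta=K_0n$. With mesh $2\theta$, the search is the symmetric walk on $\{f<\theta\}$. Let
$$
Z_*=\min_{\beta_*\le\beta\le1}e^{\beta\theta}Z(\beta)\le e^{Cn},
$$
and let $\beta_0$ attain the minimum.

Let $A\subseteq\Omega_0\cap\{f<\theta\}$ have at most $e^{-\delta n/2}Z_*$ elements. For $\beta\in[\beta_*,1]$, any fixed $S_0$ and large $n$,
$$\pi_\beta(A\cap\{f\ge\theta-S_0\})\le e^{S_0-\delta n/2}\le e^{-\delta n/4}.$$
By Lemma 8 and (8), Lemma 3 applies with its parameters $(b,B,\rho)$ equal to $(0,1,1)$. So $\mathcal E_\theta(g)\ge cn\|g\|^2$ for $g\ge0$ supported on $A$.

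Let $p_t$ be the law of the walk and $\tau=e^{\delta n/2}/Z_*$. The function $(p_t-\tau)_+$ is supported on such a set $A$. Hence
$$
\frac d{dt}\|p_t\|^2=-2\mathcal E_\theta(p_t)\le-2cn\big(\|p_t\|^2-2\tau\big).
$$
It follows that $\|p_t\|^2\le2\tau+e^{-2cnt}$, which is at most $3\tau$ at a constant time $t_0$. At that time,
$$\chi(p_{t_0}|\pi_{\beta_0})\le Z_*\|p_{t_0}\|^2\le3e^{\delta n/2}\le e^{\delta n}.$$

**The fine stage.** Restart the clock. Section E.3.4 gives Assumption 1, and Lemma 8 gives Assumption 2. Theorem 4 applies with $\eta=\min\{\beta_*,\delta/(8K)\}$.

For large $q$ we have $b\le\beta(e^{bq})\le\beta_1$. By (1), at $t=e^{bq}$,
$$
\mathbb P\big(f(X_t)\ge f_*+\varepsilon n/16\big)\le e^{-n/4}+e^{-\rho n/5}.
$$
Afterwards the length increases by at most $q$. Since $f_*\ge n/8$, we have $f_*+\varepsilon n/16+q\le(1+\varepsilon)f_*$ for large $n$. ∎
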